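# UNBIASED ESTIMATION OF THE INTENSITY OF A BOOLEAN MODEL: CRITICAL MOMENTS AND CRITICAL INTENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the intensity of a stationary Boolean model with a known, non-random grain can be estimated without bias from the union set in a compact window with non-empty interior. For balls in $\mathbb R^d$, $d\ge2$, we construct an unbiased estimator whose moments of order less than $(d+1)/2$ are finite. We show that no unbiased estimator has a finite moment of order greater than $(d+1)/2$. In particular, every unbiased estimator for the bombing model has infinite variance. For a centrally symmetric convex grain in the plane we find the exact critical intensity: below it, unbiased estimation with finite variance is possible in large windows, and above it, in no window. For squares the transition occurs at area fraction $1-1/e$.

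*Keywords:* Boolean model; convex position; intensity; Poisson process; tangent point; unbiased estimation

2020 Mathematics Subject Classification: Primary 60D05; 62M30

## 1. Introduction

A Boolean model is the union of grains placed at the points, or germs, of a Poisson process. If the germs could be seen, their number per unit volume would be an unbiased estimator of the intensity, with moments of all orders. When only the union is seen, some germs are hidden. We study the price of insisting on unbiasedness in that situation.

Van Lieshout and van Zwet (2001) considered this missing data problem for balls of known radius. They separated the germs into exposed and interior ones, derived the conditional law of the latter, and developed Monte Carlo likelihood methods. Their motivation was a contrast drawn by Molchanov (1997). Aggregate parameters such as the area fraction have simple unbiased estimators with explicit variances, whereas the usual estimators of the intensity are non-linear functions of these. Examples are the method of moments (Weil (1988)), the method of Schmitt (1991) and the tangent point method (Molchanov and Stoyan (1994)). It is natural to hope that the likelihood, or some other device, could close this gap.

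Later work has produced exactly unbiased estimators in neighbouring problems. Jernot *et al.* (2007) treat the specific connectivity, which is again an aggregate parameter. Baldin and Reiß (2016) and Last and Molchanov (2022) estimate volumes and integrals from the hull of a Poisson process. We know of no earlier result on whether the intensity of a Boolean model has an unbiased estimator based on the union set in a bounded window.

The answer depends on the dimension and on the shape of the grain. For balls of fixed radius in dimension $d\geq 2$, unbiased estimators exist, and the critical order of their moments is $(d+1)/2$. Finite variance is therefore impossible for discs and always possible for $d\ge4$. For $d=3$ it is possible below a positive critical intensity and impossible above it. This critical intensity stays bounded however large the window is.

In the plane we determine the critical intensity for every fixed convex grain $K$ that is symmetric about the origin. It is
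$$
\lambda^*(K)=\sup_P\frac1{|P|},\tag{1}
$$
where $P$ ranges over the parallelograms centred at the origin that contain $K$ and have a vertex in $K$. If there are none, that is, if $K$ has no corner, then $\lambda^*(K)=0$. Below $\lambda^*(K)$ an unbiased estimator with finite variance exists in all windows containing a large enough disc. Above $\lambda^*(K)$ there is none in any compact window.

Section 2 reduces the lower bounds to counting configurations of germs that suffice to reproduce the image. Section 3 builds unbiased estimators from tangent points. These tools are applied to balls in Section 4 and to planar grains in Section 5. Section 6 gives examples and open questions.

## 2. The model and a moment inequality

We write $|A|$ for the volume of $A$, $\oplus$ for Minkowski addition and $n(\mathbf z)$ for the number of points of a configuration $\mathbf z$.

**Definition 1.** Let $K\subset\mathbb R^d$ be a convex body with $K=-K$, and let $W$ be a compact set with non-empty interior. Put $Y(\mathbf z)=(\mathbf z\oplus K)\cap W$. The observation is $Y=Y(X)$, where under $\mathbb E_\lambda$ the process $X$ is stationary Poisson with intensity $\lambda>0$. An *estimator* is a real measurable function $T$ of $Y$. It is *unbiased on an interval* if it is integrable with $\mathbb E_\kappa T=\kappa$ for all $\kappa$ in some non-empty open interval. It is *unbiased* if this holds for all $\kappa>0$.

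We abbreviate $T(Y(\mathbf z))$ to $T(\mathbf z)$. Only germs in $W\oplus K$ affect $Y$. We may therefore regard $X$ as a Poisson process on a bounded set $\Lambda\supseteq W\oplus K$, or on a large flat torus $\Lambda$ containing a copy of $W\oplus K$.

Let $\mu$ be the measure on finite configurations which, on those with $n$ points, is Lebesgue measure on $\Lambda^n$ divided by $n!$. For non-negative $F$ we have the standard identities
$$
\mathbb E_\lambda F(X)=e^{-\lambda|\Lambda|}\int\lambda^{n(\mathbf z)}F(\mathbf z)\,\mu(d\mathbf z),\tag{2}
$$
$$
\int\sum_{\mathbf z=\mathbf z_0\sqcup\dots\sqcup\mathbf z_k}F(\mathbf z_0,\dots,\mathbf z_k)\,\mu(d\mathbf z)=\int F\,d\mu^{k+1}.\tag{3}
$$
Together they give the Mecke formula
$$
\mathbb E_\lambda\sum_{\mathbf z\subseteq X}F(\mathbf z,X\setminus\mathbf z)=\int\lambda^{n(\mathbf z)}\,\mathbb E_\lambda F(\mathbf z,X)\,\mu(d\mathbf z);\tag{4}
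$$
see Last and Penrose (2017). By (2), a moment that is finite at one intensity is finite at all smaller ones.

**Lemma 1.** *If $\limsup_{\kappa\to\infty}\mathbb E_\kappa|T|<\infty$, then $T$ is not unbiased on any interval.*

*Proof.* By (2), $e^{\kappa|\Lambda|}\mathbb E_\kappa T$ is a power series in $\kappa$ that converges everywhere. If $\mathbb E_\kappa T=\kappa$ on an interval, the same therefore holds for all $\kappa>0$. This contradicts the hypothesis. ∎

At high intensity the window is usually covered, so an unbiased estimator must take very large values on the rare images that are not. To quantify this we describe such images by a subset of the germs.

**Definition 2.** A *witness system* is a measurable family $\mathcal W$ of configurations, together with sets $U(\mathbf z)\subseteq\Lambda$ depending measurably on $\mathbf z\in\mathcal W$, with the following property. Almost surely on $\{Y\ne W\}$ there is a $\mathbf z\in\mathcal W$ with
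$$\mathbf z\subseteq X,\qquad Y(\mathbf z)=Y(X),\qquad X\cap U(\mathbf z)=\emptyset.$$

For any witness system, (4) gives
$$
\mathbb E_\kappa|T|\le|t_W|+\int_{\mathcal W}|T(\mathbf z)|\,\kappa^{n(\mathbf z)}e^{-\kappa|U(\mathbf z)|}\,\mu(d\mathbf z),\tag{5}
$$
where $t_W$ is the value of $T$ on the image $Y=W$. We now compare two intensities by Hölder's inequality, an idea that goes back to Barankin (1949) and Chapman and Robbins (1951). Throughout, $p>1$ and $1/p+1/q=1$.

**Lemma 2.** *Fix $\lambda>0$ and put $\theta=\kappa^q\lambda^{1-q}$. Suppose that, for some witness system,*
$$
\Phi(\kappa)=\int_{\mathcal W}\theta^{n(\mathbf z)}e^{-q\kappa|U(\mathbf z)|}\,\mu(d\mathbf z)
$$
*stays bounded as $\kappa\to\infty$. Then $\mathbb E_\lambda|T|^p=\infty$ for every $T$ that is unbiased on an interval.*

*Proof.* Write the integrand in (5) as the product of $|T|\lambda^{n/p}$ and $\kappa^n\lambda^{-n/p}e^{-\kappa|U|}$. The integral is then at most $(e^{\lambda|\Lambda|}\mathbb E_\lambda|T|^p)^{1/p}\Phi(\kappa)^{1/q}$. Apply Lemma 1. ∎

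## 3. Unbiased estimators from tangent points

As in Molchanov and Stoyan (1994), we recognize germs by their exposed tangent points. Let $f$ be a linear functional whose maximum over $K$ is attained at a single point $u$. Call an interior point $y$ of $W$ an *anchor* if $y\in Y$ and one of the following holds:

- $f(y)<0$, and $y$ is a local maximum of $f$ on $Y$;
- $f(y)>0$, and $y$ is a local minimum of $f$ on $Y$.

Put $g(y)=y-u$ if $f(y)<0$ and $g(y)=y+u$ if $f(y)>0$. The map $g$ is injective and preserves volume. A local extremum of $f$ on a convex set is global. Hence an interior point $y$ of $W$ with $f(y)\ne0$ is an anchor exactly when $g(y)\in X$ and no other grain covers $y$.

**Proposition 1.** *Let $a>0$. For each $n\ge1$ let $S_n$ be a measurable family of $n$-point subsets of $\operatorname{int}W\cap\{f\neq0\}$ with $\mu(S_n)>0$. Suppose that each $\mathbf y\in S_n$ is assigned, measurably, a possibly empty segment $F(\mathbf y)\subseteq W$ such that*

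(a) *$y\notin g(y')+K$ for distinct $y,y'\in\mathbf y$;*

(b) *$F(\mathbf y)$ does not meet $g(\mathbf y)\oplus K$;*

(c) *$|(\mathbf y\cup F(\mathbf y))\oplus K|=a$.*

*Let $M_n$ be the number of $\mathbf y\in S_n$ that consist of anchors and satisfy $F(\mathbf y)\cap Y=\emptyset$. Then*
$$
T=\sum_{n\ge1}\frac{a^{n-1}}{(n-1)!\,\mu(S_n)}\,M_n\tag{6}
$$
*is a non-negative unbiased estimator. Moreover, $\mathbb E_\lambda T^p<\infty$ whenever*
$$
a\lambda^{1/p}<\liminf_{n\to\infty}\big(n!\,\mu(S_n)^{1/q}\big)^{1/n}.\tag{7}
$$

*Proof.* Each $M_n$ is a function of $Y$, and only finitely many are non-zero. By (a) and (b), $\mathbf y$ is counted exactly when $g(\mathbf y)\subseteq X$ and no other germ lies in $(\mathbf y\cup F(\mathbf y))\oplus K$. So (4) and (c) give
$$\mathbb E_\kappa M_n=\kappa^n\mu(S_n)e^{-\kappa a},$$
and summing yields $\mathbb E_\kappa T=\kappa$.

Next, $M_n\le\binom{n(X)}n$. For any $b>1$ the binomial theorem gives $\binom{n+m}n\le b^n(b/(b-1))^m$. By (4),
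$$
\mathbb E_\lambda M_n^p\le\lambda^n\mu(S_n)\,\mathbb E_\lambda\binom{n+n(X)}{n}^{p-1}\le C\,b^{np}\lambda^n\mu(S_n),
$$
with $C$ independent of $n$. By Minkowski's inequality, the $L^p$ norm of $T$ is at most a constant times
$$\sum_{n\ge1}\frac{(ab\lambda^{1/p})^n}{(n-1)!\,\mu(S_n)^{1/q}}.$$
Under (7) this series converges for $b$ close to 1. ∎

## 4. Boolean models of balls

In this section $K$ is the unit ball $B$. Other radii follow by scaling. For $d\ge2$ put
$$p_d=\frac{d+1}2,\qquad q_d=\frac{d+1}{d-1},$$
which are conjugate exponents. The letter $C$ denotes constants depending only on $d$.

The following bound is known; see Bárány (1999), (2001). We derive it from the theorem of Bronshtein (1976): for $d\ge 2$ and $0<\delta\le1$, the non-empty compact convex subsets of $2B$ have a $\delta$-net in the Hausdorff metric with at most $\exp(C\delta^{-(d-1)/2})$ members.

**Lemma 3.** *For $d\ge2$, the $n$-tuples in $(2B)^n$ that are in convex position have volume at most $C^nn^{-2n/(d-1)}$.*

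*Proof.* Take $\delta=n^{-2/(d-1)}$, so that the net has at most $e^{Cn}$ members. All $n$ points lie on the boundary of their convex hull. They therefore lie within $\delta$ of the boundary of a single member of the net. Each such neighbourhood has volume at most $C\delta$. ∎

Germs that each contribute to the union need not be in convex position, but an inversion repairs this locally. Let $Q$ be a cube of diameter $1/4$. Let $\mathcal A_Q$ consist of the configurations $\mathbf y$, the empty one included, such that for every $x\in\mathbf y$ there is a $w\in Q$ with
$$
\tfrac34<|w-x|\le1,\qquad |w-x'|>1\quad\text{for all }x'\in\mathbf y\setminus\{x\}.\tag{8}
$$

**Lemma 4.** *For $d\ge2$ and $\theta>0$,*
$$\int_{\mathcal A_Q}\theta^{n(\mathbf y)}\mu(d\mathbf y)\le\exp(C\theta^{1/q_d}).$$
*For $d=1$, members of $\mathcal A_Q$ have at most two points.*

*Proof.* Let $o$ be the centre of $Q$, and invert in the unit sphere about $o$. With $x$ and $w$ as in (8), the ball with centre $w$ and radius $|w-x|$ contains $o$ in its interior. Its exterior is therefore mapped into the interior of a ball that has the image of $x$ on its boundary. Thus the image of $x$ is an extreme point of the image of $\mathbf y$. The image of $\mathbf y$ is in convex position, which settles the case $d=1$.

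Since $\frac12\le|x-o|\le2$, the image lies in $o+2B$, and the inverse map has Jacobian at most $4^d$ at its points. By Lemma 3 and $n^n\ge n!$, the integral is at most
$$\sum_{n\ge 0}\frac{(C\theta)^n}{(n!)^{q_d}}\le\Big(\sum_{n\ge 0}\frac{(C\theta)^{n/q_d}}{n!}\Big)^{q_d}=\exp\big(q_d(C\theta)^{1/q_d}\big).\qquad∎$$

**Theorem 1.** *Let $K=B$, and let $W\subset\mathbb R^d$ be compact with non-empty interior. If $d=1$, no estimator is unbiased on an interval. If $d\ge2$, the following hold.*

(i) *There is a non-negative unbiased estimator $T$ with $\mathbb E_\lambda T^p<\infty$ for all $1<p<p_d$ and all $\lambda>0$. It also satisfies $\mathbb E_\lambda T^{p_d}<\infty$ for all sufficiently small $\lambda$.*

(ii) *If $T$ is unbiased on an interval, then $\mathbb E_\lambda|T|^p=\infty$ for all $p>p_d$ and all $\lambda>0$.*

(iii) *There is a finite $c_d$, depending only on $d$, such that every $T$ that is unbiased on an interval has $\mathbb E_\lambda|T|^{p_d}=\infty$ for all $\lambda>c_d$.*

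*Proof.* We begin with the lower bounds. Partition $\mathbb R^d$ into congruent cubes of diameter $1/4$ and volume $v$. Let $\Lambda\supseteq W\oplus B$ be a union of $N$ of them. Write $\mathcal Q(\mathbf z)$ for the collection of cubes in $\Lambda$ that contain no point of $\mathbf z$, and $U(\mathbf z)$ for their union. Let $\mathcal W$ consist of those $\mathbf z$ with $\mathcal Q(\mathbf z)\ne\emptyset$ that are a disjoint union of a set of at most $N$ points and one member of $\mathcal A_Q$ for each $Q\in\mathcal Q(\mathbf z)$.

We check that this is a witness system. Let $\mathbf z_0$ contain one germ from each cube occupied by $X$. Let $\mathbf z$ be minimal subject to $\mathbf z_0\subseteq\mathbf z\subseteq X$ and $Y(\mathbf z)=Y(X)$. Then $\mathcal Q(\mathbf z)=\mathcal Q(X)$, and this collection is non-empty if $Y\neq W$.

By minimality, the ball at each $x\in\mathbf z\setminus\mathbf z_0$ covers a point $w\in W$ that no other ball of $\mathbf z$ covers. This $w$ is at distance more than 1 from $\mathbf z_0$. Hence its cube belongs to $\mathcal Q(\mathbf z)$, and $|w-x|>3/4$. Grouping the germs $x$ by the cube of $w$ shows that $\mathbf z\in\mathcal W$.

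If $d=1$, then $n(\mathbf z)\le3N$ and $|U(\mathbf z)|\ge v$ on $\mathcal W$. If $T$ is integrable at one intensity, the integral in (5) is therefore at most a polynomial in $\kappa$ times $e^{-v\kappa}$. Lemma 1 applies.

If $d\ge2$, we sum over the possible collections $\mathcal Q$ and use (3) and Lemma 4:
$$
\Phi(\kappa)\le C_W(1+\theta)^N\sum_{\mathcal Q\ne\emptyset}\exp\big\{\#\mathcal Q\,(C\theta^{1/q_d}-qv\kappa)\big\}.
$$
Here $C_W$ depends on the window but not on $\kappa$. If $p>p_d$, then $q<q_d$ and $\theta^{1/q_d}=o(\kappa)$, so $\Phi(\kappa)\to0$. If $p=p_d$, then $\theta^{1/q_d}=\kappa\lambda^{-1/p_d}$, and $\Phi(\kappa)\to0$ as soon as
$$\lambda>c_d:=\big(C/(q_dv)\big)^{p_d}.$$
Lemma 2 now gives (ii) and (iii).

For (i), we may assume that $W\supseteq2t_0B$ with $t_0>0$. Let $f$ be the last coordinate and $u$ the last basis vector. Let $a$ be the volume of $[0,t_0u]\oplus B$. Choose $\delta\in(0,1)$ so small that $r=2\sqrt d\,\delta$ satisfies $r<t_0$ and $|(1+r)B|\le a$.

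Given $n$, put $k=\lceil n^{1/(d-1)}\rceil$ and $\ell=\delta/k$. Select $n$ of the boxes
$$
\big(2\ell j+[0,\ell]^{d-1}\big)\times[-\ell^2/4,0),\qquad j\in\{0,\dots,k-1\}^{d-1},
$$
all of which lie in $rB$. Let $S_n$ consist of the sets with one point in each selected box. For distinct points $y,y'$ of such a set,
$$|y-g(y')|^2\ge\ell^2+(1-\ell^2/4)^2>1,$$
which is condition (a).

Let $y_1$ be the point in the first box, and put $F_t=\{y_1+su:0<s\le t\}$. Moving from $y_1$ in direction $u$ increases the distance to every point of $g(\mathbf y)$, so $F_t$ satisfies (b). The volume of $(\mathbf y\cup F_t)\oplus B$ is continuous in $t$. It is at most $a$ at $t=0$ and at least $a$ at $t=t_0$. The first $t$ at which it equals $a$ gives (c).

Finally, $k\le2n^{1/(d-1)}$ and $n^n\le e^nn!$, so
$$\mu(S_n)=(\ell^{d+1}/4)^n\ge c^n(n!)^{-q_d}$$
for some $c>0$. The right-hand side of (7) is thus infinite if $q>q_d$ and positive if $q=q_d$. Proposition 1 completes the proof. ∎

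## 5. Planar models with a symmetric convex grain

From now on $d=2$ and $p=q=2$. To obtain an exact constant we need a sharp comparison between the freedom that the exposed germs have and the area that they force to be empty. Let $\|\cdot\|$ be the norm with unit ball $K$. Distances in Sections 5.1 and 5.2 refer to this norm. To avoid edge effects, $\Lambda$ is a square torus whose side exceeds the Euclidean diameter of $W\oplus10K$.

### 5.1. Holes and their boundaries

Call $\mathbf z$ *generic* if no difference of two germs has norm 2 or is parallel to a segment of $\partial K$, and no point lies on three grain boundaries. Segments of $\partial K$ have only countably many directions. In any other direction, the length of the chords of $K$ is a concave, even function of their position that vanishes at both ends.

It follows that $\mu$-almost every $\mathbf z$ is generic, and that two grain boundaries of a generic configuration are either disjoint or cross at exactly two points. The boundary of $\mathbf z\oplus K$ then consists of finitely many disjoint simple closed curves. These are made of arcs of single grains, joined at *vertices*. The components of the complement of $\mathbf z\oplus K$ are called *holes*.

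For a point $v$ on one of these curves, define a set $\Sigma(v)$ as follows. If $v$ lies on the single grain $x+K$, then $\Sigma(v)$ is the open segment from $x$ to $v$. If $v$ is a vertex on the grains at $x$ and $x'$, then $\Sigma(v)$ is the open triangle $vxx'$. In both cases $\Sigma(v)\subseteq v+\operatorname{int}K$.

**Lemma 5.** *For generic $\mathbf z$, the sets $\Sigma(v)$ are pairwise disjoint.*

*Proof.* Lift the configuration to the plane, and suppose first that $K$ is strictly convex. Let $v\ne w$. We may assume that $\|v-w\|<2$. The boundaries of $v+K$ and $w+K$ meet in two points, symmetric about $(v+w)/2$. The line through these points strictly separates $v$ from $w$.

The open arc of $\partial(v+K)$ on the side of $w$ lies in $w+\operatorname{int}K$, since its point $v+(w-v)/\|w-v\|$ does. That arc therefore contains no germ. So $\Sigma(v)$ lies strictly on the side of $v$, and likewise $\Sigma(w)$ lies strictly on the side of $w$.

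For general $K$, suppose that $y\in\Sigma(v)\cap\Sigma(w)$. Keep $\mathbf z$ fixed and take strictly convex symmetric bodies $K_m\to K$. If $v$ lies on the single grain $x+K$, let $v_m$ be the point of $\partial(x+K_m)$ on the ray from $x$ through $v$. If $v$ is a vertex, let $v_m$ be the crossing point of $\partial(x+K_m)$ and $\partial(x'+K_m)$ on the same side of the line $xx'$ as $v$.

In either case $v_m\to v$. For large $m$, the point $v_m$ thus lies in no further grain, and $y\in\Sigma(v_m)$. The same holds for $w$, contradicting the strictly convex case. ∎

There may be arbitrarily many holes. To ignore the small ones, we let the *observed* grain be slightly larger than $K$. Fix $\varepsilon\in(0,1)$ and partition $\Lambda$ into $N_1$ cells of diameter at most $\varepsilon$. Define:

- $G(\mathbf z)$, the set of points at distance more than $1+\varepsilon$ from every cell occupied by $\mathbf z$;
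- $H(\mathbf z)$, the union of the holes that meet $G(\mathbf z)$;
- $U(\mathbf z)=H(\mathbf z)\oplus\operatorname{int}K$.

Let $\mathcal W$ consist of the generic $\mathbf z$ with $G(\mathbf z)\ne\emptyset$ such that $x+K$ meets $\partial H(\mathbf z)$ for all but at most $N_1$ germs $x\in\mathbf z$.

**Lemma 6.** *This is a witness system for the Boolean model with grain $(1+2\varepsilon)K$. For $\mathbf z\in\mathcal W$ we have $|U(\mathbf z)|\ge|K|$, and $\partial H(\mathbf z)$ consists of at most $N_0=|\Lambda|/(\varepsilon^2|K|)$ curves.*

*Proof.* If $Y\ne W$, then $G(X)\neq\emptyset$. Let $\mathbf z$ consist of one germ from each occupied cell, together with all $x\in X$ for which $x+K$ meets $\partial H(X)$. Then $G(\mathbf z)=G(X)$. Each component of $H(X)$ has its boundary covered by $\mathbf z\oplus K$, so it is also a hole of $\mathbf z$. Hence $H(\mathbf z)=H(X)$, which gives $\mathbf z\in\mathcal W$ and $X\cap U(\mathbf z)=\emptyset$.

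It remains to compare the images, and we may assume $X\ne\emptyset$. A point $w\notin G(X)$ is within $1+2\varepsilon$ of $\mathbf z$. For $w\in G(X)$, let $x$ be a nearest point of $X$. The point of $[x,w]$ at distance $t$ from $x$ is at distance exactly $t$ from $X$. Those with $t>1$ lie in the hole containing $w$, so the one with $t=1$ lies in $\partial H(X)$. Thus $x\in\mathbf z$, and $w$ is equally far from $\mathbf z$ and from $X$. This proves $Y(\mathbf z)=Y(X)$.

The bound on $|U(\mathbf z)|$ holds because $H(\mathbf z)\neq\emptyset$. Finally, $m\geq 1$ disjoint simple closed curves cut a torus into at least $m$ pieces. Each piece cut out by $\partial H(\mathbf z)$ is either a hole meeting $G(\mathbf z)$ or contains the interior of a grain. In both cases its area is at least $\varepsilon^2|K|$. ∎

### 5.2. Decomposition into chains

Let $\Gamma$ be a closed convex cone of angle less than $\pi$. Let $x,x'$ satisfy $\|x'-x\|\le1$ and $x'-x\in\Gamma$. A *$\Gamma$-chain from $x$ to $x'$* is a finite subset of the parallelogram $(x+\Gamma)\cap(x'-\Gamma)$ that is totally ordered by $\Gamma$. We call the area $D$ of the parallelogram the *size* of the chain.

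If $D>0$, then $n$ independent uniform points of the parallelogram form a chain with probability $1/n!$. For fixed $\Gamma$, $x$ and $x'$ it follows, also when $D=0$, that
$$
\int_{\text{chains}}\theta^{n(\mathbf y)}\mu(d\mathbf y)=\sum_{n\ge0}\frac{(\theta D)^n}{(n!)^2}\le e^{2\sqrt{\theta D}}.\tag{9}
$$

**Proposition 2.** *Let $\lambda>\lambda^*(K)$. There are $\rho<1$, an integer $N$ and a finite set of cones with the following property. Every $\mathbf z\in\mathcal W$ is a disjoint union $\mathbf z_0\sqcup\dots\sqcup\mathbf z_k$, where $k\le N$ and $n(\mathbf z_0)\le N$. Each $\mathbf z_j$, $j\ge1$, is a chain for one of these cones between two points of $\mathbf z_0$, and the sizes satisfy*
$$
\sum_{j=1}^k\sqrt{D_j}\le\rho\sqrt\lambda\,|U(\mathbf z)|.\tag{10}
$$

*Proof.* **Step 1: paths on $\partial K$.** Parametrize $\partial K$ anticlockwise by the area swept out by the radius vector, so that the parameter $t$ runs over $\mathbb R/|K|\mathbb Z$. Lengths on $\partial K$ will refer to this parameter.

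Let $v$ travel along a curve of $\partial H(\mathbf z)$ with the grains on its left. While $v$ is on the grain at $x$, the point $v-x$ moves forward along $\partial K$. At a vertex where the germ changes from $x$ to $x'$, this point jumps from $u=v-x$ to $u'=v-x'$. Put
$$\Delta=x'-x=u-u'.$$
The arc of $\partial K$ inside $\Delta+K$ contains $\Delta/\|\Delta\|$, has its ends on opposite sides of the line $\mathbb R\Delta$, and is entered at $u$. Hence $\det(u',u)=\det(u,\Delta)>0$. We fill in the jump by a *backward run* along the shorter arc from $u$ to $u'$. The triangle $\Sigma(v)$ has area $\frac12\det(u,\Delta)$, which by convexity is at most the length of this run.

Each curve now gives a closed path on $\partial K$. We claim that its winding number is $0$ or $\pm1$. Follow the outer normal of $K$ along the path, letting it sweep the normal cone when a corner is passed. It makes an acute angle with the radius vector, so it has the same winding number as the path. Along arcs it is the normal of the curve. During a backward run it turns by less than $\pi$; otherwise $u$ and $u'$ would lie on opposite parallel support lines, giving $\|\Delta\|\ge2$. It therefore turns by exactly the exterior angle of the curve at the vertex.

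Thus the winding number is the rotation index of a simple closed curve on a flat torus. By the theorem of turning tangents this is $\pm1$ for a contractible curve and $0$ otherwise, as claimed.

Let $\nu_+(t)$ and $\nu_-(t)$ count the forward and backward passages through $t$, over all curves. Let $\tau$ be the total area of the triangles at vertices of $\partial H(\mathbf z)$. The segments $\Sigma(v)$, $v\in\partial H(\mathbf z)$, fill sectors of total area $\int\nu_+$. Sectors and triangles all lie in $U(\mathbf z)$. Lemmas 5 and 6 therefore give
$$
\tau+\int\nu_+(t)\,dt\le|U(\mathbf z)|,\qquad|\nu_+-\nu_-|\le N_0\ \text{ almost everywhere}.\tag{11}
$$
In particular, the total length of the paths is at most $2|\Lambda|+N_0|K|$.

**Step 2: the cones.** Define the norm $h(\Delta)=\max_{y\in K}\det(y,\Delta)$. For $u\in\partial K$ let $e_-(u)$ and $e_+(u)$ be the incoming and outgoing tangent vectors, scaled to have $h=1$. Put
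$$\gamma(u)=\tfrac14\det(e_-(u),e_+(u)).$$
If $\gamma(u)>0$, the parallelogram $\{y:|\det(y,e_\pm(u))|\le1\}$ contains $K$, has $u$ as a vertex and has area $1/\gamma(u)$. Hence $\gamma(u)\le\lambda^*(K)$ for all $u$. Also $\sum_u\gamma(u)<\infty$, because the triangles with vertices $0,e_-(u),e_+(u)$ lie in the unit ball of $h$ and do not overlap.

Choose $\lambda_1\in(\lambda^*(K),\lambda)$, and then $\eta\in(0,\frac12)$ such that
$$
\rho:=\sqrt{\lambda_1/\lambda}\;\frac{1+\eta}{(1-\eta)^2}<1.
$$
Only finitely many $u$ have $\gamma(u)\ge\lambda_1/4$. Cover them by a relatively open set $J\subset\partial K$ of length at most $\eta|K|/N_0$.

For a closed arc $I\subset\partial K$ of diameter at most $\eta$, let $e$ and $e'$ be its initial and final tangent vectors, scaled to have $h=1$. Let $\Gamma_I$ be the cone they span, and put $\gamma_I=\frac14\det(e,e')$. This cone has angle less than $\pi$ and contains all forward chords of $I$. For $\Delta\in\Gamma_I$, the maximum defining $h(\Delta)$ is attained on $I$. Since $|\det(y,\Delta)|\le\|y\|h(\Delta)$, we obtain
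$$
\det(u,\Delta)\ge(1-\eta)h(\Delta)\qquad(u\in I,\ \Delta\in\Gamma_I).\tag{12}
$$

If arcs $I_m$ shrink to a point $u$, all limit points of their tangent vectors lie on the segment $[e_-(u),e_+(u)]$. So $\limsup\gamma_{I_m}\le\gamma(u)$. By compactness we can choose $\delta>0$, with $|K|/\delta$ an integer, so small that every arc $I$ with parameter interval $[i\delta,(i+2)\delta]$, $i\in\mathbb Z$, has diameter at most $\eta$ and satisfies
$$
\gamma_I\le\lambda_1,\qquad\text{and}\qquad\gamma_I\le\lambda_1/4\ \text{ unless }I\subseteq J.\tag{13}
$$
We also take $\delta$ so small that $h(\Delta)\le4\delta$ implies $\|\Delta\|\le1$. The cones of these finitely many arcs are the cones in the statement. None of these choices depends on $\mathbf z$.

**Step 3: the chains.** Cut the closed paths into pieces of length at most $\delta$. By Step 1, the number of pieces needed is bounded by a constant $N_2$ independent of $\mathbf z$. Each piece stays within one of the arcs $I$ above, and we fix such an arc for it.

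Consider a piece that contains at least one complete backward run. Its complete runs correspond to consecutive vertices, at which the germ changes successively through $x_0,x_1,\dots,x_m$. Each $\Delta_i=x_i-x_{i-1}$ is a forward chord of $I$, so it lies in $\Gamma_I$. Let $\tau'\le\delta$ be the total area of the triangles at these vertices, and put $\Delta=\sum_i\Delta_i$. By (12),
$$h(\Delta)\le\sum_ih(\Delta_i)\le\frac{2\tau'}{1-\eta}\le4\delta.$$
Thus every subset of $\{x_1,\dots,x_{m-1}\}$ is a $\Gamma_I$-chain from $x_0$ to $x_m$.

Write $\Delta=se+s'e'$ with $s,s'\ge0$. By (12), $(1-\eta)(s+s')\le h(\Delta)$. The size of the chain is $D=ss'\det(e,e')\le\gamma_I(s+s')^2$, so
$$
\sqrt D\le\frac{2\sqrt{\gamma_I}}{(1-\eta)^2}\,\tau'.\tag{14}
$$

Let $\mathbf z_0$ consist of the following germs:

- the end germs $x_0$ and $x_m$ of all these pieces;
- both germs at each vertex whose backward run was cut;
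- the germs of curves without a vertex;
- the germs whose grains do not meet $\partial H(\mathbf z)$.

Then $n(\mathbf z_0)\le4N_2+N_0+N_1$. Every other germ is an intermediate germ of at least one piece, and we assign it to one such piece. This defines $\mathbf z_1,\dots,\mathbf z_k$.

The pieces with $I\subseteq J$ have total triangle area at most
$$\int_J\nu_-\le\int\nu_++\eta|K|,$$
by (11) and the choice of $J$. Now sum (14) over the pieces, using (13), (11) and $|K|\le|U(\mathbf z)|$:
$$
\sum_j\sqrt{D_j}\le\frac{\sqrt{\lambda_1}}{(1-\eta)^2}\Big(\tau+\int\nu_++\eta|K|\Big)\le\frac{\sqrt{\lambda_1}\,(1+\eta)}{(1-\eta)^2}\,|U(\mathbf z)|.
$$
This is (10). ∎

### 5.3. The critical intensity

When $K$ has a corner, the constant in Proposition 2 cannot be improved. It is approached by a long thin hole bordered by two staircases of grains, and such holes supply the matching estimator.

**Theorem 2.** *Let $K\subset\mathbb R^2$ be a convex body with $K=-K$, and define $\lambda^*(K)$ by (1).*

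(i) *Let $0<\lambda<\lambda^*(K)$. If $W$ contains a sufficiently large disc, depending on $K$ and $\lambda$, there is a non-negative unbiased estimator with finite variance at all intensities up to $\lambda$.*

(ii) *Let $\lambda>\lambda^*(K)$. For every compact window $W$, every estimator that is unbiased on an interval has $\mathbb E_\lambda T^2=\infty$.*

*Proof.* For (ii), choose $\varepsilon\in(0,1)$ so small that $K'=K/(1+2\varepsilon)$ satisfies
$$\lambda^*(K')=(1+2\varepsilon)^2\lambda^*(K)<\lambda.$$
Apply Lemma 6 and Proposition 2 to $K'$. Here $\theta=\kappa^2/\lambda$, so (10) gives
$$
e^{-2\kappa|U(\mathbf z)|}\le e^{-2\kappa(1-\rho)|K'|}\prod_{j=1}^ke^{-2\sqrt{\theta D_j}}.
$$
Given $\mathbf z_0$, there are boundedly many choices for $k$, the cones and the end points. These choices determine the sizes $D_j$. For each choice, use (3) and integrate over $\mathbf z_1,\dots,\mathbf z_k$ first. By (9), each of these integrals, including its factor $e^{-2\sqrt{\theta D_j}}$, is at most 1. Hence, with $C_W$ independent of $\kappa$,
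$$
\Phi(\kappa)\le C_W(1+\theta)^Ne^{-2\kappa(1-\rho)|K'|}\longrightarrow0.
$$
Lemma 2 proves (ii).

For (i), choose $P$ in (1) with $\lambda|P|<1$. A linear change of coordinates rescales the intensity and leaves $\lambda|P|$ unchanged. So we may assume that
$$K\subseteq P=[-1,1]^2,\qquad u=(1,1)\in K,\qquad\lambda<\tfrac14.$$
Let $f$ be the sum of the coordinates. Take $\delta>0$ and an integer $k\geq 1$, and put $L=k\delta$. Consider the $2k$ open squares
$$
Q_j^-=(j\delta,-j\delta)+(-\delta,0)^2,\qquad Q_j^+=(j\delta,-j\delta)+(0,\delta)^2,\qquad0\le j<k.
$$
Let $S_n$ consist of the $n$-point subsets of their union in which no two points of the same square are comparable in the coordinatewise order.

If $y\in Q_j^-$, then $g(y)+K\subseteq y+(-\infty,0]^2$. This quadrant contains no other point of the pattern: those with $f<0$ are incomparable with $y$, and the rest have $f>0$. The squares $Q_j^+$ are treated symmetrically. Thus condition (a) of Proposition 1 holds.

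By the multinomial theorem and the Cauchy–Schwarz inequality,
$$
\mu(S_n)=\sum_{n_1+\dots+n_{2k}=n}\ \prod_{j=1}^{2k}\frac{\delta^{2n_j}}{(n_j!)^2}\ \ge\ \frac{(2L)^{2n}}{(n!)^2\,(n+1)^{2k}}.
$$
The right-hand side of (7) is therefore at least $2L$.

For each pattern, $\mathbf y\oplus K$ lies in the set
$$\{(s,-s):0\le s\le L\}\oplus(1+\delta)P,$$
whose area is $a_0=4(1+\delta)L+4(1+\delta)^2$. Put $a=a_0+|K|$. Fix a ray so far away that its dilation by $K$ misses this set and the ray itself misses all the grains $g(\mathbf y)\oplus K$. Let $F(\mathbf y)$ be the closed initial segment of the ray with
$$|F(\mathbf y)\oplus K|=a-|\mathbf y\oplus K|.$$
The right-hand side lies in $[|K|,a]$, so this segment exists and has bounded length. Conditions (b) and (c) hold, and the whole construction fits in a fixed disc.

Finally, $a/(2L)\to2$ as $\delta\to0$ and $L\to\infty$. Since $\lambda<1/4$, we can arrange that $a\sqrt\lambda<2L$. Proposition 1 now gives (i). ∎

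## 6. Examples and discussion

For squares of fixed size and orientation, $\lambda^*(K)|K|=1$. In large windows the intensity can thus be estimated without bias and with finite variance when the area fraction is below $1-1/e\approx0.632$, but not when it is above. For a regular $2k$-gon, (1) gives
$$\lambda^*(K)\,|K|=k\sin^2\frac{\pi}{2k}.$$
This equals $3/4$ for the hexagon and tends to zero as the polygon approaches a disc. For every smooth symmetric convex grain in the plane, finite variance is impossible at all intensities.

The lower bounds also apply to estimators that use simulation, such as the Monte Carlo likelihood and stochastic EM estimators of van Lieshout and van Zwet (2001). Indeed, averaging over the simulation given $Y$ preserves the mean and does not increase absolute moments of order $p>1$. Hence no bias correction of those estimators for the bombing model can be exact on an interval of intensities and have a finite moment of order greater than $3/2$. This statement concerns exact unbiasedness, and is compatible with asymptotic normality.

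When (6) has finite variance, it may be averaged over well-separated translates of its window. This gives an exactly unbiased estimator with variance $O(1/|W|)$ in growing cubes $W$. We have not optimized the constant and do not propose (6) for practical use.

Some questions remain open. Theorem 2 does not cover the single value $\lambda=\lambda^*(K)$ when this is positive. For balls in $\mathbb R^3$, Theorem 1 places the critical intensity for finite variance in $(0,c_3]$ for every window, but does not identify it. Random grains and grains without central symmetry have not been treated.
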